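# On the Stability Fidelity of SDE Models under Batch Noise and Compression: The Second-Order Sign Is Forced

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compagnoni et al. (2025) showed that the classical SDE models of SGD miss its stepsize restrictions. Their remedy reverses the sign of the curvature correction and gives up second-order accuracy. We ask whether the resulting model is stable on the same problems as Distributed Compressed SGD (DCSGD), and which models are. We answer both questions for mean-square stability on quadratics of any dimension. With batch noise alone or sparsification alone, the corrected model is conservative, within a sharp factor of two in the number of clients. With both, it can be stable for every stepsize up to $(2-\epsilon)/L$ on a least-squares problem where DCSGD is unstable for every stepsize above $\epsilon/L$. For a given Hessian $H$, its worst-case error is exponential in $\eta\operatorname{Tr}H$. We then give a model that is second-order accurate and has exactly the stability region of DCSGD. Among models whose corrections are functions of the Hessian, its drift is the only one that predicts stability up to a dimension-free factor.

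## 1 Introduction

Consider SGD with stepsize $\eta$ and $N$ clients, each with noise covariance $\Sigma$. Three of its continuous-time models have the form

$$dX_t=-\nabla f(X_t)\,dt+\alpha\eta\,\nabla^2f(X_t)\nabla f(X_t)\,dt+\sqrt{\eta\Sigma(X_t)/N}\,dW_t. \tag{1}$$

1. **The classical first-order SDE** has $\alpha=0$.
2. **The classical second-order SDE** has $\alpha=-\frac12$ (Li et al., 2017).
3. **The corrected SDE** of Compagnoni et al. (2025) has $\alpha=+\frac12$. It is only first-order accurate, but it is the only one of the three that recovers the restriction $\eta<2/L$ on noiseless quadratics.

**The question.** The corrected SDE is designed to reproduce the one-step change of the loss. Under noise, however, stability depends on the whole second-moment matrix, and the loss is just one linear functional of that matrix. Is the corrected SDE stable on the same problems as the algorithm? And must a model give up an order of accuracy to get stability right?

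**Our approach.** We attach a positive semidefinite kernel to the algorithm and to each model. We show that comparing their stability regions amounts to comparing these kernels. The key step is that batch noise followed by sparsification can isolate any quadratic form of the kernel.

**Contributions.**

1. **Technical: a sharp guarantee for one source of noise.** With batch noise alone or sparsification alone, the corrected SDE requires between one and two times as many clients as DCSGD (Theorem 4.1).
2. **Conceptual: the two sources together break the guarantee.** The model can then overestimate the largest stable stepsize by any factor, even when the Hessian is nearly the identity (Theorem 4.2).
3. **Practical: a regime of validity.** The worst-case error is governed by $\eta\operatorname{Tr}H$, so a small $\eta L$ does not suffice (Theorem 4.3).
4. **Conceptual: fidelity forces second-order accuracy.** The *resolvent SDE*
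$$dX_t=\Big(I-\frac\eta2\nabla^2f(X_t)\Big)^{-1}\Big(-\nabla f(X_t)\,dt+\sqrt{\eta\Sigma(X_t)/N}\,dW_t\Big) \tag{2}$$
has the exact stability region on quadratics (Theorem 4.4). Its drift is the only faithful one in the class of Definition 3.2, and its expansion has $\alpha=-\frac12$ (Theorem 4.5).

*Table 1. The last two columns say whether stability of the model implies stability of DCSGD on quadratics.*

| Model | Order | Exact for $d=1$ | Batch noise or sparsification | Both |
|---|---|---|---|---|
| $\alpha=0$ | 1 | ✗ | ✗ | ✗ |
| $\alpha=-1/2$ | 2 | ✗ | ✗ | ✗ |
| $\alpha=+1/2$ | 1 | ✓ | ✓ (Thm. 4.1) | ✗ (Thm. 4.2) |
| **Resolvent SDE** | 2 | ✓ | ✓, exact | ✓, exact |

## 2 Related work

**Continuous-time models and stability.** Li et al. (2017) developed the weak-approximation framework, which concerns finite horizons. Compagnoni et al. (2025) derive sufficient stepsize conditions for their corrected SDEs under $(L_0,L_1)$-smoothness. Their exact comparison with the algorithm's threshold is for a noiseless scalar quadratic. Rosca et al. (2023) and Cohen et al. (2025) model instability in deterministic gradient descent. Ignashin et al. (2026) recover the discrete criterion in a scalar example by adding the squared mean gradient to the diffusion coefficient. Schmid and Murray (2026) work with moment equations at finite stepsize.

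**Mean-square stability.** Ma and Ying (2021) and Mulayoff and Michaeli (2024) give exact criteria for linearized SGD. The latter express the threshold as a generalized eigenvalue, a device we also use for Theorem 4.1(b). The spectral-radius criterion in Eq. (4) is classical (Schneider, 1965; Damm, 2004).

**Borrowed tools.** The identity behind Eq. (2) is the Cayley transform between discrete and continuous Lyapunov equations (Smith, 1968). It also explains why the trapezoidal rule preserves the mean-square stability region of a linear SDE (Higham, 2000; see Buckwar and Sickenberger, 2012, for systems). Theorem 4.4 uses this fact in the reverse direction. Our Cauchy-determinant and Blaschke-product estimates are standard tools for exponential sums; see Borwein et al. (1994).

**Positioning.** To our knowledge, the sharp comparison, the failure under joint noise, the trace law and the uniqueness theorem are new.

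## 3 Preliminaries

**Distributed setup.** Let $f(x)=\frac12x^\top Hx$ on $\mathbb R^d$, with $H\succ0$ and $L=\lambda_{\max}(H)$. A client computes $H_\gamma x$, where $H_\gamma$ is a random symmetric matrix with mean $H$. It then applies a linear unbiased compressor, that is, an independent random matrix $Q$ with mean $I$. Both matrices have finite second moments. We call these data an *instance*. With independent copies across clients and iterations, DCSGD is

$$x_{k+1}=x_k-\frac\eta N\sum_{i=1}^NQ_iH_{\gamma_i}x_k .$$

**Noise assumptions.** The covariance of one client's message is $\Sigma(x)=\mathcal N(xx^\top)$, where

$$\mathcal N(S)=\mathbb E\big[(QH_\gamma-H)S(QH_\gamma-H)^\top\big].$$

This is an affine-variance model, since $\|\Sigma(x)\|$ is at most a constant times $\|\nabla f(x)\|^2$.

**Definition 3.1.** A *sparsified least-squares instance* has $f(x)=\frac1{2M}\sum_{j=1}^M\langle\phi_j,x\rangle^2$ and $H_\gamma=\phi_\gamma\phi_\gamma^\top$, with $\gamma$ uniform. Its compressor is random sparsification at rate $\omega$: $Q$ is diagonal, with independent entries equal to $1+\omega$ with probability $1/(1+\omega)$ and to $0$ otherwise.

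**Definition 3.2.** A *model* is a pair of continuous functions $a,b:(0,\delta)\to(0,\infty)$, where $0<\delta\le2$, such that $a(s)/s\to1$ and $b(s)\to1$ as $s\to0$. For $\eta L<\delta$, its SDE is

$$dX_t=-\eta^{-1}a(\eta H)X_t\,dt+b(\eta H)\sqrt{\eta\Sigma(X_t)/N}\,dW_t .$$

Eq. (1) has $a(s)=s-\alpha s^2$ and $b=1$. The resolvent SDE has

$$a_*(s)=\frac{s}{1-s/2},\qquad b_*(s)=\frac1{1-s/2}.$$

**Stability and critical client numbers.** We call a process *stable* if its second moment tends to zero from every initial point. Define the kernels

$$K(s,s')=\frac1{s+s'-ss'},\qquad K_{a,b}(s,s')=\frac{b(s)b(s')}{a(s)+a(s')}. \tag{3}$$

The subscript $+$ refers to the corrected SDE, so $K_+$ has $a(s)=s-s^2/2$ and $b=1$.

Let $s_i$ be the distinct eigenvalues of $\eta H$, with spectral projections $P_i$. A kernel acts on symmetric matrices by $\mathcal K(S)=\sum_{i,j}K(s_i,s_j)P_iSP_j$. Writing $\varrho$ for the spectral radius, set

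$$N_{\rm alg}=\eta^2\varrho(\mathcal K\mathcal N),\qquad N_{a,b}=\eta^2\varrho(\mathcal K_{a,b}\mathcal N). \tag{4}$$

For $\eta L<2$, DCSGD is stable exactly when $N>N_{\rm alg}$. Likewise, a model is stable exactly when $N>N_{a,b}$ (Lemma A.1).

**Definition 3.3.** A model is *$C$-safe* if $N_{\rm alg}\le CN_{a,b}$ for every sparsified least-squares instance, in every dimension, whenever $\eta L<\delta$. It is *$C$-faithful* if also $N_{a,b}\le CN_{\rm alg}$ in all these cases.

These requirements are mild, since $C$ may be arbitrarily large and $\delta$ arbitrarily small.

## 4 Theoretical Results

**Overview.** We first determine when the corrected SDE is reliable, and then turn to all models in Definition 3.2. The proofs are in Appendices A and B.

### 4.1 One Source of Noise: The Corrected SDE Is Conservative

**Theorem 4.1 (sharp factor two).** *Let $\eta L<2$.*

*(a) Every instance satisfies $N_+\le2N_{\rm alg}$.*

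*(b) If $Q=I$, or if $H_\gamma=H$ and $Q$ is symmetric, then $N_{\rm alg}\le N_+$.*

*Neither constant can be improved, even for $Q=I$ and $d\le2$.*

**Takeaways.** For uncompressed SGD and for sparsified full-batch descent, stability of the corrected SDE certifies stability of the algorithm. The two differ by a double commutator:

$$\mathcal K_+^{-1}(S)=\mathcal K^{-1}(S)-\tfrac{\eta^2}2[H,[H,S]]. \tag{5}$$

The extra term vanishes in dimension one. It is also orthogonal to $H$, so it never appears in the drift of the loss.

### 4.2 On the Failure of the Corrected SDE under Batch Noise and Compression

**Theorem 4.2 (joint noise).**

*(a) For each $\omega>0$, the ratio $N_{\rm alg}/N_+$ is unbounded over sparsified least-squares instances with rate $\omega$, dimension $d=3$ and $\eta L<2$.*

*(b) For each $\epsilon\in(0,1)$, there are a sparsified least-squares instance with $(1-\epsilon)I\preceq H\preceq I$ and a number of clients $N$ such that:*

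- *the corrected SDE is stable for every $\eta\in(0,2-\epsilon]$;*
- *DCSGD is unstable for every $\eta\ge\epsilon$.*

**Takeaways.** **(i)** Each source of noise alone is described by a self-adjoint map. Their composition is not self-adjoint: it can read the iterate in one direction and inject noise in another. **(ii)** Such feedback lets many real eigenvalues imitate one complex eigenvalue. The regions $\{\operatorname{Re}(s-s^2/2)>0\}$ and $\{|1-s|<1\}$ agree on the real line but differ in the complex plane. **(iii)** The theorem does not contradict the sufficient conditions of Compagnoni et al. (2025). Those use the loss as a Lyapunov function, so they are unaffected by the extra term in Eq. (5).

**Theorem 4.3 (trace law).** *Let $\eta L\le\frac12$. Let $C(H,\eta)$ be the least constant such that $N_{\rm alg}\le C(H,\eta)N_+$ for every instance with Hessian $H$. Then*

$$C(H,\eta)\le e^{16\,\eta\operatorname{Tr}H}.$$

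*If the eigenvalues of $H$ are simple, then also $C(H,\eta)\ge e^{2\eta(\operatorname{Tr}H-L)}$.*

**Takeaways.** In this range of stepsizes, the corrected SDE is accurate within a constant factor for every noise structure when $\eta\operatorname{Tr}H=O(1)$. For simple spectra this condition is also necessary.

### 4.3 Stability Fidelity Forces the Second-Order Drift

**Theorem 4.4 (the resolvent SDE).** *For every instance, every $N$, and every $\eta$ such that $2/\eta$ is not an eigenvalue of $H$, the resolvent SDE is stable if and only if DCSGD is stable.*

*If $QH_\gamma$ is bounded and $X_0=x_0$, then for every polynomial $g$ and every $T>0$,*

$$\max_{k\le T/\eta}\big|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta})\big|=O(\eta^2)\qquad\text{as }\eta\to0 .$$

**Theorem 4.5 (uniqueness).** *Let $(a,b)$ be $C$-safe for some finite $C$. Then, on $(0,\delta)$:*

*(a) $a(s)\ge s/(1-s/2)$;*

*(b) $b$ is not constant, and $a$ and $b$ are not both polynomials;*

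*(c) if the model is $C$-faithful, then $a=a_*$. If it is $1$-faithful, then also $b=b_*$.*

**Takeaways.** **(i)** Since $a_*(s)=s+s^2/2+O(s^3)$, a faithful model must have the classical second-order correction, with the classical sign. **(ii)** No correction of the drift alone is safe. No polynomial truncation is safe either, whatever its order and coefficients. **(iii)** For a general scalar loss, the drift of Eq. (2) is $(1-\eta f''/2)^{-2}$ times that of the corrected SDE. It is therefore repulsive in the same region in the quartic example of Compagnoni et al. (2025).

## 5 Conclusion

**Conceptual contribution.** Matching the drift of the loss does not determine the stability region. On quadratics, the classical second-order SDE is repaired by completing its correction to a resolvent and applying that resolvent to the noise as well.

**Practical implications.** The corrected SDE gives a safe linear stability test under batch noise alone or sparsification alone. When the two are combined, Eq. (2) gives the exact answer.

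**Limitations.** We treat quadratics, linear compressors, constant stepsizes and mean-square stability. We do not treat sign compression. The instances in Theorem 4.2(b) use an outlying sample, high dimension and many clients, and we do not claim they are typical. The exponents $2$ and $16$ in Theorem 4.3 do not match. Eq. (2) is singular where $2/\eta$ is an eigenvalue of the Hessian. Finally, uniqueness is relative to Definition 3.2, which excludes models that stay random when the algorithm is deterministic, such as that of Ignashin et al. (2026).

## A Theoretical Framework

Symmetric matrices carry the Frobenius inner product. A linear map on them is *positive* if it preserves the positive semidefinite cone. For a positive map $\Phi$ and any $P\succ0$, Gelfand's formula gives $\varrho(\Phi)=\lim\|\Phi^m(P)\|^{1/m}$. In particular, $\varrho(\Phi)\le\varrho(\Psi)$ whenever $\Phi$ and $\Psi-\Phi$ are positive.

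We identify a kernel with its matrix on the nodes $s_i$, and write $z_i=1-s_i$. These matrices are positive semidefinite, because

$$K(s_i,s_j)=\sum_{k\ge0}z_i^kz_j^k,\qquad K_{a,b}(s_i,s_j)=\int_0^\infty b(s_i)e^{-ta(s_i)}\,b(s_j)e^{-ta(s_j)}\,dt. \tag{6}$$

By the Schur product theorem, a positive semidefinite kernel defines a positive map. So for two such kernels,

$$K_1\preceq CK_2\quad\Longrightarrow\quad\varrho(\mathcal K_1\mathcal N)\le C\varrho(\mathcal K_2\mathcal N). \tag{7}$$

**Lemma A.1 (stability criterion).** *If $\eta L<2$, DCSGD is stable if and only if $N>N_{\rm alg}$. If $\eta L<\delta$, a model is stable if and only if $N>N_{a,b}$. If DCSGD is unstable at one stepsize, it is unstable at every larger one.*

*Proof.* Put $Z=I-\eta H$, $A=a(\eta H)$ and $B=b(\eta H)$. The second moments satisfy

$$S_{k+1}=ZS_kZ+\tfrac{\eta^2}N\mathcal N(S_k),\qquad \eta\dot S=-AS-SA+\tfrac{\eta^2}NB\,\mathcal N(S)B .$$

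Both systems are linear, finite-dimensional and order preserving. Stability is therefore equivalent to summability (or integrability) of the solution with $S_0=I$.

Iterate the variation-of-constants formula and sum the resulting positive semidefinite terms. This gives

$$\sum_kS_k=\sum_{m\ge0}\big(\tfrac{\eta^2}N\mathcal K\mathcal N\big)^m\big((I-Z^2)^{-1}\big),\qquad 
\frac1\eta\int_0^\infty S\,dt=\sum_{m\ge0}\big(\tfrac{\eta^2}N\mathcal K_{a,b}\mathcal N\big)^m\big((2A)^{-1}\big).$$

Each series converges exactly when the iterated map has spectral radius below one.

For the last claim, if $\eta L\ge2$ then $\mathbb Ex_k$ does not tend to zero from a top eigenvector. If $\eta L<2$, expand

$$\eta^2K(\eta\lambda,\eta\lambda')=\sum_{j\ge0}\eta^{j+1}\frac{(\lambda\lambda')^j}{(\lambda+\lambda')^{j+1}}.$$

Every term is a positive semidefinite kernel. By Eq. (7), $N_{\rm alg}$ is nondecreasing in $\eta$. ∎

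**Lemma A.2 (one outlying sample).** *Fix $H\succ0$, $v\neq0$ and $\omega$. There are sparsified least-squares instances with Hessian $H$ and rate $\omega$, and numbers $\theta\to\infty$, such that $\mathcal N/\theta$ converges to*

$$S\mapsto(v^\top Sv)\big(vv^\top+\omega\operatorname{Diag}(vv^\top)\big).$$

*Here $\operatorname{Diag}$ sets the off-diagonal entries to zero.*

*Proof.* Choose $\kappa>0$ small enough that $H-\kappa vv^\top=\sum_{j=1}^dq_jq_j^\top$ for some vectors $q_j$. Take $M=1+dR$ samples: one equal to $\sqrt{\kappa M}\,v$, and $R$ copies of each $\sqrt{M/R}\,q_j$. The Hessian is then $H$, and

$$\mathcal B(S):=\mathbb E[H_\gamma SH_\gamma]=\kappa^2M(v^\top Sv)vv^\top+\frac MR\sum_j(q_j^\top Sq_j)q_jq_j^\top .$$

Sparsification gives $\mathcal N(S)=\mathcal B(S)+\omega\operatorname{Diag}\mathcal B(S)-HSH$. Set $\theta=\kappa^2M$ and let $R\to\infty$. ∎

**Lemma A.3 (joint noise isolates any quadratic form).** *Fix distinct $\lambda_1,\dots,\lambda_n>0$ and $c\in\mathbb R^n$ with $\sum_ic_i\ne0$. There are sparsified least-squares instances whose Hessians have spectrum $\{\lambda_1,\dots,\lambda_n\}$, and numbers $\theta_m\to\infty$, such that*

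$$\varrho(\mathcal G\mathcal N_m)/\theta_m\to c^\top Gc .$$

*The convergence is uniform over bounded sets of positive semidefinite $n\times n$ kernels $G$.*

*Proof.* **Step 1: the embedding.** By scaling, assume $\|c\|=n^{-1/2}$. The unit vectors $u=n^{-1/2}\mathbf 1$ and $v=\sqrt n\,c$ satisfy $u_iv_i=c_i$ and $p:=\langle u,v\rangle\ne0$.

For $m\ge n$, embed $\mathbb R^n$ isometrically in $\mathbb R^{m+1}$ so that

$$u=(1,0,\dots,0),\qquad v=(p,q,\dots,q),\qquad q=\sqrt{(1-p^2)/m}.$$

This is possible because the Gram matrices agree. Let $H$ act as $\operatorname{diag}(\lambda_i)$ on the embedded space and as $\lambda_1I$ on its orthogonal complement. Take $\omega=m$. Then

$$\big\|m^{-1}vv^\top+\operatorname{Diag}(vv^\top)-p^2uu^\top\big\|_F\le m^{-1}+m^{-1/2}.$$

Put $\mathcal N_0(S)=(v^\top Sv)uu^\top$. By Lemma A.2, we can choose instances and numbers $\theta_m\to\infty$ with $\|\mathcal N_m/\theta_m-\mathcal N_0\|\to0$.

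**Step 2: a dimension-free perturbation bound.** Suppose $|G_{ij}|\le\Lambda$, so that $\|\mathcal G\|\le\Lambda$. The map $\mathcal R=\mathcal G\mathcal N_0$ has rank at most one and norm at most $\Lambda$. Its trace is $r=v^\top\mathcal G(uu^\top)v=c^\top Gc$.

Fix $\epsilon>0$. If $|\zeta|\ge\epsilon$ and $|\zeta-r|\ge\epsilon$, then

$$\|(\zeta-\mathcal R)^{-1}\|=\Big\|\frac1\zeta+\frac{\mathcal R}{\zeta(\zeta-r)}\Big\|\le\frac1\epsilon+\frac\Lambda{\epsilon^2}.$$

Let $\mathcal E$ have norm below the reciprocal of this bound. For $t\in[0,1]$, all eigenvalues of $\mathcal R+t\mathcal E$ then lie within $\epsilon$ of $\{0,r\}$. If $r>2\epsilon$, continuity keeps one of them within $\epsilon$ of $r$. In either case, $|\varrho(\mathcal R+\mathcal E)-r|\le2\epsilon$.

Apply this with $\mathcal E=\mathcal G(\mathcal N_m/\theta_m-\mathcal N_0)$. ∎

**Lemma A.4 (real nodes imitate a complex one).** *Let $U\subset\mathbb C$ be a bounded connected open set containing a nondegenerate real interval $J$, and let $\lambda_0\in U$. There are finite sums $\ell_n(F)=\sum_ic_iF(\lambda_i)$, with $\lambda_i\in J$ and $c_i\in\mathbb C$ depending on $n$, such that*

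$$\ell_n(F)\to F(\lambda_0),\qquad|\ell_n(F)|\le2\sup_U|F|$$

*for every bounded holomorphic $F$ on $U$. If $\eta J\subset(0,2)$ and $|1-\eta\lambda_0|\ge1$, then $c^*Kc\to\infty$ on the nodes $\eta\lambda_i$.*

*Proof.* Point evaluations are continuous on the Hilbert space of square-integrable holomorphic functions on $U$. By the identity theorem, evaluations at points of $J$ span a dense subspace of its dual. Approximate evaluation at $\lambda_0$ in the dual norm, and use $\|F\|_{L^2(U)}\le|U|^{1/2}\sup_U|F|$.

For the last claim, Eq. (6) and Fatou's lemma give

$$\liminf_n c^*Kc=\liminf_n\sum_k\big|\ell_n\big((1-\eta\lambda)^k\big)\big|^2\ge\sum_k|1-\eta\lambda_0|^{2k}=\infty.\qquad∎$$

**Lemma A.5 (Cauchy's formula).** *If the values $a_i=a(s_i)$ are distinct, then $K_{a,b}\succ0$ and*

$$\min_{c_1=1}c^\top K_{a,b}\,c=K_{a,b}(s_1,s_1)\prod_{j\ge2}\Big(\frac{a_1-a_j}{a_1+a_j}\Big)^2 .$$

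*This applies to $K$ as well, because $K=K_{a_*,b_*}$.*

*Proof.* Cauchy's determinant formula states that

$$\det\Big[\frac1{a_i+a_j}\Big]=\prod_i\frac1{2a_i}\prod_{i<j}\Big(\frac{a_i-a_j}{a_i+a_j}\Big)^2 .$$

The minimum is a Schur complement, equal to the ratio of the determinants with and without the first node. The last claim follows from $s(1-s'/2)+s'(1-s/2)=s+s'-ss'$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.1

**Part (a).** Let $E_{ij}=1/(1-z_i^2z_j^2)$, a positive semidefinite kernel. We have $(K_+)_{ij}=2/(2-z_i^2-z_j^2)$, and direct calculation gives

$$K_{ij}=E_{ij}+z_iz_jE_{ij},\qquad 2E_{ij}-(K_+)_{ij}=(1-z_i^2)(1-z_j^2)\,E_{ij}\,(K_+)_{ij}. \tag{8}$$

The Schur product theorem yields $K_+\preceq2E\preceq2K$. Now apply Eq. (7).

**Part (b).** Eq. (5) is the identity $1/K_+=1/K-(s-s')^2/2$. Both kernels have positive entries. Hence, as self-adjoint operators, $0\prec\mathcal K_+^{-1}\preceq\mathcal K^{-1}$.

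The spectral radius of a positive map is one of its eigenvalues, by the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Ch. 1). If $Q=I$, then $\mathcal N$ is self-adjoint, so

$$\varrho(\mathcal K\mathcal N)=\max_{S\ne0}\frac{\langle S,\mathcal NS\rangle}{\langle S,\mathcal K^{-1}S\rangle}.$$

The same formula holds for $\mathcal K_+$. The maximum is nonnegative, so decreasing the denominator cannot decrease it.

If $H_\gamma=H$ and $Q$ is symmetric, then $\mathcal N=\mathcal Q\mathcal H$, where $\mathcal H(S)=HSH$ and $\mathcal Q(S)=\mathbb E[(Q-I)S(Q-I)]$. The map $\mathcal Q$ is self-adjoint. The map $\mathcal H$ is positive definite and commutes with $\mathcal K$ and $\mathcal K_+$. Since $\varrho(\mathcal K\mathcal Q\mathcal H)=\varrho(\mathcal H\mathcal K\mathcal Q)$, the same argument applies with $\mathcal H\mathcal K$ and $\mathcal H\mathcal K_+$.

**Sharpness.** For $d=1$ the two kernels coincide. For $d=2$, take $\eta=1$, $H=\operatorname{diag}(1-\zeta,1+\zeta)$, and $H_\gamma=H\pm\sigma\mathbf 1\mathbf 1^\top$ with a uniform sign. Then

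$$N_+=\frac{4\sigma^2}{1-\zeta^2},\qquad N_{\rm alg}=\frac{4\sigma^2}{1-\zeta^4}.$$

Their ratio is $1+\zeta^2$, which tends to $2$ as $\zeta\uparrow1$. ∎

### B.2 Proof of Theorem 4.2

**Part (a).** Let $u=(e_1+e_2)/\sqrt2$ and $w=(e_1-e_2)/\sqrt2$. For $\zeta\in(0,1)$, set

$$\eta=1,\qquad Z=\zeta(ue_3^\top+e_3u^\top),\qquad H=I-Z,\qquad p=(1-\zeta^2)^{1/4},\qquad v=w+pe_3 .$$

Along the instances of Lemma A.2, $N_{\rm alg}/\theta\to v^\top\mathcal K(P)v$ and $N_+/\theta\to v^\top\mathcal K_+(P)v$, where

$$P=vv^\top+\omega\big(\tfrac12uu^\top+\tfrac12ww^\top+p^2e_3e_3^\top\big).$$

For odd $k$ we have $Z^ku=\zeta^ke_3$. Keeping only the $uu^\top$ term gives

$$v^\top\mathcal K(P)v\ge\frac\omega2\sum_{k\text{ odd}}p^2\zeta^{2k}=\frac{\omega\zeta^2}{2(1+\zeta^2)p^2},$$

which tends to infinity as $\zeta\uparrow1$.

The drift matrix of the corrected SDE is $A=(I-Z^2)/2$. It equals $\frac12$ on $w$ and $p^4/2$ on $\operatorname{span}(u,e_3)$. Write $I(y)=\int_0^\infty(v^\top e^{-tA}y)^2dt$. Then

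$$I(v)\le4,\qquad I(u)=0,\qquad I(w)=1,\qquad I(e_3)=p^{-2}.$$

Thus $0<v^\top\mathcal K_+(P)v\le4+\frac32\omega$ for every $\zeta$, and the ratio is unbounded.

**Part (b).** Apply Lemma A.4 with

$$J=(1-\epsilon,1),\qquad U=\{\operatorname{Re}\lambda\in J,\ |\operatorname{Im}\lambda|<2/\epsilon\},\qquad\lambda_0=1-\epsilon/2+i/\epsilon .$$

Since $|1-\epsilon\lambda_0|\ge1$, we have $c^*Kc\to\infty$ at stepsize $\epsilon$.

Now let $0<\eta\le2-\epsilon$ and $\psi(\lambda)=\lambda-\eta\lambda^2/2$. For $\lambda=x+iy\in U$,

$$\operatorname{Re}\psi=x(1-\eta x/2)+\eta y^2/2\ \ge\ \kappa:=(1-\epsilon)\epsilon/2 .$$

So the entries of $\eta^2K_+$ are at most $1/\kappa$. Moreover, uniformly in $n$ and $\eta$,

$$\eta^2c^*K_+c=\eta\int_0^\infty|\ell_n(e^{-t\psi})|^2dt\le4/\kappa .$$

Both kernels are real, so each quadratic form splits into the contributions of $\operatorname{Re}c$ and $\operatorname{Im}c$. Fix a large $n$ and keep the part that contributes more to $c^*Kc$. Perturb it slightly so that its entries have nonzero sum. With $\Lambda=5/\kappa$, this gives a real vector $c$ such that

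$$\eta^2c^\top K_+c\le\Lambda\ \text{ for all }\eta\le2-\epsilon,\qquad \eta^2c^\top Kc\ge4\Lambda\ \text{ at }\eta=\epsilon .$$

By Lemma A.3, there are an instance and a number $\theta\ge1/\Lambda$ with $N_+<2\Lambda\theta$ for all $\eta\le2-\epsilon$, and $N_{\rm alg}>3\Lambda\theta$ at $\eta=\epsilon$. Choose an integer $N\in[2\Lambda\theta,3\Lambda\theta]$ and apply Lemma A.1. ∎

### B.3 Proof of Theorem 4.3

Order the nodes as $\frac12\ge s_1>s_2>\cdots$. Put $\tau=\sum_is_i\le\eta\operatorname{Tr}H$ and $\beta_i=s_i-s_i^2/2$. The $\beta_i$ are distinct, $(K_+)_{ij}=1/(\beta_i+\beta_j)$, and $z_i=\sqrt{1-2\beta_i}$.

**Step 1: the lower bound.** Suppose the spectrum is simple, and work in an eigenbasis. Given $c\in\mathbb R^d$, take $H_\gamma=H$ and $Q=I\pm\mathbf 1c^\top H^{-1}$ with a uniform sign. Then $\mathcal N(S)=(c^\top Sc)\mathbf 1\mathbf 1^\top$, so $N_{\rm alg}=\eta^2c^\top Kc$ and $N_+=\eta^2c^\top K_+c$. Hence $K\preceq C(H,\eta)K_+$.

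The two kernels have the same diagonal. With $\sigma_j=s_1+s_j$ and $p_j=s_1s_j$, Lemma A.5 gives

$$C(H,\eta)^{1/2}\ge\prod_{j\ge2}\frac{\sigma_j(1-\sigma_j/2)+p_j}{(1-\sigma_j/2)(\sigma_j-p_j)}\ge\prod_{j\ge2}\frac{\sigma_j+p_j}{\sigma_j-p_j}\ge\prod_{j\ge2}e^{2p_j/\sigma_j}\ge\prod_{j\ge2}e^{s_j}.$$

This is the claimed lower bound. For the upper bound, we estimate the two terms of $K=E+ZEZ$ from Eq. (8), where $Z=\operatorname{diag}(z_i)$.

**Step 2: $2E\preceq e^{4\tau}K_+$.** Put $y_i=1/\beta_i>1$. For $c$ real, define

$$G(w)=\sum_i\frac{c_iy_i}{y_i-w},\qquad B(w)=\prod_i\frac{y_i-w}{y_i+w},\qquad I_\sigma(G)=\frac1{2\pi}\int_{\mathbb R}|G(\sigma+it)|^2dt .$$

For $\sigma\le1$, Plancherel's theorem gives

$$I_\sigma(G)=\sum_{i,j}\frac{c_ic_jy_iy_j}{y_i+y_j-2\sigma}.$$

Thus $I_0(G)=c^\top K_+c$ and $I_1(G)=2c^\top Ec$.

The rational function $BG$ vanishes at infinity and has poles only at the points $-y_i$. It is therefore the Laplace transform of a function in $L^2(0,\infty)$. Since $|B|=1$ on the imaginary axis, $I_1(BG)\le I_0(BG)=I_0(G)$.

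On the line $\operatorname{Re}w=1$, the inequality $\beta_i\le\tanh s_i$ gives

$$|B(w)|\ge\prod_i\frac{1-\beta_i}{1+\beta_i}\ge e^{-2\tau}.$$

Hence $I_1(G)\le e^{4\tau}I_0(G)$.

**Step 3: $ZK_+Z\preceq e^{12\tau}K_+$.** Let $T=K_+^{-1/2}\operatorname{diag}(\beta_i)K_+^{1/2}$. The claim is equivalent to $\|(I-2T)^{1/2}\|\le e^{6\tau}$.

We have $T+T^\top=hh^\top$ with $h=K_+^{-1/2}\mathbf 1$. Taking traces and Frobenius norms gives

$$(2\operatorname{Tr}T)^2=\|h\|^4=2\|T\|_F^2+2\operatorname{Tr}T^2 .$$

Since $\operatorname{Tr}T\le\tau$ and $\operatorname{Tr}T^2\ge0$, it follows that $\|T\|\le2\tau$.

For real $w\ge\frac12$, put $V=(w-T)(w+T)^{-1}$. The identity

$$\|(w+T)x\|^2-\|(w-T)x\|^2=2w\langle h,x\rangle^2$$

shows that $I-V^\top V$ is positive semidefinite of rank one. So all singular values of $V$ except the smallest equal $1$, and

$$\|V^{-1}\|=\frac1{|\det V|}=\prod_i\frac{w+\beta_i}{w-\beta_i}\le\prod_i\frac{1+2\beta_i}{(1-s_i)^2}\le e^{5\tau}.$$

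The last step uses $(1-s)^{-2}\le e^{3s}$ on $[0,\frac12]$. Since $(w-T)^{-1}=(I+V^{-1})/(2w)$, we get $\|(w-T)^{-1}\|\le e^{5\tau}/w$.

For $0\le\beta<\frac12$, the substitution $2w=1+y^2$ verifies that

$$\sqrt{1-2\beta}=1-\frac1\pi\int_{1/2}^\infty\frac{\beta\sqrt{2w-1}}{w(w-\beta)}\,dw,\qquad\frac1\pi\int_{1/2}^\infty\frac{\sqrt{2w-1}}{w^2}\,dw=1 .$$

Applying the first identity to the diagonalizable matrix $T$ gives

$$\|(I-2T)^{1/2}\|\le1+2\tau e^{5\tau}\le e^{6\tau},$$

where the last inequality follows from $e^\tau-e^{-5\tau}\ge2\tau$.

**Step 4: conclusion.** Steps 2 and 3 give

$$K\preceq\tfrac12e^{4\tau}(1+e^{12\tau})K_+\preceq e^{16\tau}K_+ .$$

Eq. (7) completes the proof. ∎

### B.4 Proof of Theorem 4.4

**Stability.** If $\eta L<2$, the claim follows from $K_{a_*,b_*}=K$ and Lemma A.1. If $\eta L>2$, then $|1-\eta L|>1$ and $a_*(\eta L)<0$. Both means then grow along a top eigenvector, so both processes are unstable.

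**Order.** Work on the finite-dimensional space of polynomials of degree at most $\deg g$. Both the one-step operator $\mathcal P$ of DCSGD and the generator $\mathcal L$ of the SDE preserve this space. We have $\mathcal L=\mathcal L_0+\eta\mathcal L_1+O(\eta^2)$, where

$$\mathcal L_0=-Hx\cdot\nabla,\qquad\mathcal L_1=-\tfrac12H^2x\cdot\nabla+\tfrac1{2N}\Sigma(x):\nabla^2 .$$

Since $\mathcal L_0^2=H^2x\cdot\nabla+Hxx^\top H:\nabla^2$,

$$e^{\eta\mathcal L}=I+\eta\mathcal L_0+\tfrac{\eta^2}2\big(Hxx^\top H+\Sigma(x)/N\big):\nabla^2+O(\eta^3).$$

Taylor's formula gives the same expansion for $\mathcal P$. Both operators have norm $1+O(\eta)$, so telescoping over at most $T/\eta$ steps gives an error of $O(\eta^2)$. ∎

### B.5 Proof of Theorem 4.5

Apply $C$-safety to the instances of Lemma A.3, with $\eta=1$. This gives $c^\top Kc\le C\,c^\top K_{a,b}c$ whenever $\sum_ic_i\ne0$. By density,

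$$K\preceq CK_{a,b}\quad\text{on every finite subset of }(0,\delta). \tag{9}$$

On distinct nodes $K\succ0$, so $K_{a,b}\succ0$ as well. Two nodes with the same value of $a$ would make $K_{a,b}$ singular, so $a$ is injective. Since $a$ is also continuous, positive and tends to $0$ at $0$, it is strictly increasing.

**Part (a).** Fix $0<s'<s<\delta$. Apply Lemma A.5 and Eq. (9) to the node $s$ and $n$ further distinct nodes, and let those nodes tend to $s'$. This gives

$$K(s,s)\Big(\frac{a_*(s)-a_*(s')}{a_*(s)+a_*(s')}\Big)^{2n}\le C\,K_{a,b}(s,s)\Big(\frac{a(s)-a(s')}{a(s)+a(s')}\Big)^{2n}.$$

Take $2n$-th roots and let $n\to\infty$. Since $q\mapsto(q-1)/(q+1)$ is increasing, we obtain

$$\frac{a_*(s)}{a_*(s')}\le\frac{a(s)}{a(s')}.$$

Now let $s'\to0$. As $a(s')/a_*(s')\to1$, it follows that $a(s)\ge a_*(s)$.

**Part (b).** Suppose $b$ is constant, so that $b=1$. Take $n$ distinct nodes in $J=[\delta/3,\delta/2]$ and put $D=\operatorname{diag}(a(s_i))$. Then $DK_{a,b}+K_{a,b}D=\mathbf 1\mathbf 1^\top$. Multiplying by $K_{a,b}^{-1}$ and taking traces shows that $c=K_{a,b}^{-1}\mathbf 1$ satisfies

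$$c^\top K_{a,b}c=\mathbf 1^\top c=2\operatorname{Tr}D .$$

By Eq. (6), $c^\top Kc\ge(\mathbf 1^\top c)^2$. So Eq. (9) gives $C\ge2\operatorname{Tr}D\ge2n\,a(\delta/3)$ for every $n$, a contradiction.

Suppose instead that $a$ and $b$ are polynomials. By the maximum principle, the component of $\{s\in\mathbb C:\operatorname{Re}a(s)>0\}$ containing $J$ is unbounded. It therefore contains a point $s_0$ with $|1-s_0|\ge1$.

Join $s_0$ to $J$ by a path in that component. Let $U$ be a bounded connected neighborhood of $J$ and the path, with closure inside the component. On $U$, $b$ is bounded and $\operatorname{Re}a$ is bounded below by a positive constant. For the functionals of Lemma A.4, the quantity

$$c^*K_{a,b}\,c=\int_0^\infty|\ell_n(be^{-ta})|^2dt$$

therefore stays bounded, while $c^*Kc\to\infty$. This contradicts Eq. (9).

**Part (c).** If the model is $C$-faithful, Lemma A.3 also gives $K_{a,b}\preceq CK$. The argument of part (a), with the two kernels exchanged, gives $a\le a_*$. Hence $a=a_*$.

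If $C=1$, then $K_{a,b}=K=K_{a_*,b_*}$. Comparing diagonal entries gives $b^2=b_*^2$, and so $b=b_*$. ∎
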